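# A Pointwise Proof of the PAC-Bayesian Bound for Nonparametric Prior Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the general PAC-Bayesian bound of Jia, Meng, Xu and Yao for learning data-dependent priors in inverse problems. The bound follows, with its original constants, by integrating one pointwise consequence of $\ln x\le x-1$ and applying Markov's inequality. Neither the Donsker–Varadhan formula nor the chain rule for relative entropy is needed. We then derive the explicit bound for sub-Gaussian losses with a smaller confidence term, and show by an example that its original hypotheses must be strengthened. Short proofs of the two remaining theorems of their main text, on well-posedness and on the optimal hyper-posterior, are also included.

## 1 Introduction

When a coefficient of a partial differential equation (PDE) is inferred from a few noisy measurements, the answer depends heavily on the prior (Stuart 2010). Jia, Meng, Xu and Yao (2023), abbreviated JMXY below, use earlier inverse problems to learn a map from datasets to priors. Their main result, Theorem 2.4, bounds the error of this map on a new problem. Two lines of earlier work bear on its proof.

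The first is PAC-Bayesian meta-learning. Pentina and Lampert (2014) split the generalization gap into a within-task part and a between-task part, and bounded each separately. This scheme was developed by Amit and Meir (2018), Rothfuss et al. (2021), Rezazadeh (2022) and Zakerinia et al. (2024). JMXY adapt the argument of Rothfuss et al. They construct two joint laws for the hyper-parameter and all task parameters, apply the Donsker–Varadhan formula, and expand the divergence by the chain rule. They then apply the formula again between tasks, add the two estimates, and use Markov's inequality. This is the simplest earlier proof known to us. Chen et al. (2021) handle both levels together, but their bounds hold in expectation.

The second concerns change of measure for a single task. The basic inequality follows from convexity (Banerjee 2006; Germain et al. 2015, Lemma 17), and proving entropy inequalities from $\ln x\le x-1$ is classical (Gallager 1968). Rivasplata et al. (2020) observed that data dependence of the prior matters only when the exponential moment is estimated.

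### 1.1 Our contribution

We keep the splitting of Pentina and Lampert, which is built into the statement, and the final Markov step of JMXY. The simplification comes from applying the classical scalar inequality to the whole gap before any integral is taken. The results are as follows.

1. We prove Theorem 2.4 of JMXY at full strength. One pointwise inequality replaces the joint laws, the chain rule and both uses of the variational formula.
2. We obtain the inequality of their Corollary 2.10 with a smaller confidence term and no restriction on the tuning parameters. For this we need the sub-Gaussian hypotheses in conditional form. Under the averaged form stated by JMXY, the inequality can fail.
3. We prove their Theorems 3.3 and 4.1 from the second moment of the Cameron–Martin density.

Section 2 states the generalization bounds. Section 3 turns to inverse problems, Section 4 to the learning objective, and Section 5 concludes. Appendix A contains the counterexample and Appendix B all proofs. The main theorem requires only Subsections 2.1, 2.2 and B.1. No result of JMXY is used.

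## 2 Learning Theory for Priors

### 2.1 Formulation

Let the data space $\mathcal Z=\mathcal X\times\mathcal Y$, the parameter space $\mathcal U$ and the hyper-parameter space $\Theta$ be separable Banach spaces. A *task* $\tau=(\mathbb D,m,S)$ is generated by drawing a law $\mathbb D$ on $\mathcal Z$ and a sample size $m$ from an environment $\mathcal T$, and then drawing $S=(z_1,\dots,z_m)\sim\mathbb D^m$. We have $n$ independent tasks $(\mathbb D_i,m_i,S_i)$. The symbol $\mathbb E$ without a subscript denotes expectation over them.

Fix a hyper-prior $\mathscr P$ on $\Theta$. The base prior $\mathbb P_S^\theta$ and the base posterior $\mathbb Q_S^\theta$ are arbitrary probability measures on $\mathcal U$ that depend measurably on $(S,\theta)$. When $S=S_i$ we write $\mathbb P_i^\theta$ and $\mathbb Q_i^\theta$. For a measurable loss $\ell:\mathcal U\times\mathcal Z\to\mathbb R$, set

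$$
\mathcal L(u,\mathbb D)=\mathbb E_{z\sim\mathbb D}\,\ell(u,z),\qquad 
\hat{\mathcal L}(u,S)=\frac1m\sum_{j=1}^m\ell(u,z_j).
$$

A measure in place of $u$ indicates the average over $u$. Put

$$
R(\theta)=\mathbb E_\tau\,\mathcal L(\mathbb Q_S^\theta,\mathbb D),\qquad 
\hat R(\theta)=\frac1n\sum_{i=1}^n\hat{\mathcal L}(\mathbb Q_i^\theta,S_i).
$$

As is implicit in JMXY, the integrals introduced so far converge absolutely.

The *transfer error* and the *empirical multi-task error* of a hyper-posterior $\mathscr Q$ on $\Theta$ are

$$
\mathcal L(\mathscr Q,\mathcal T)=\mathbb E_{\theta\sim\mathscr Q}R(\theta),\qquad 
\hat{\mathcal L}(\mathscr Q,S_1,\dots,S_n)=\mathbb E_{\theta\sim\mathscr Q}\hat R(\theta).
$$

These may be infinite, and "every $\mathscr Q$" means every probability measure for which they are defined. An expression with an infinite complexity or moment term is read as $+\infty$.

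### 2.2 The general bound

For $\boldsymbol u=(u_1,\dots,u_n)$, the within-task and between-task gaps are

$$
A(\boldsymbol u)=\frac1n\sum_{i=1}^n\big[\mathcal L(u_i,\mathbb D_i)-\hat{\mathcal L}(u_i,S_i)\big],\qquad 
B(\theta)=R(\theta)-\frac1n\sum_{i=1}^n\mathcal L(\mathbb Q_i^\theta,\mathbb D_i).
$$

Given $\gamma,\lambda>0$, the two moment terms and the complexity term of JMXY are

$$
\Pi^1=\frac1\gamma\ln\mathbb E_{\theta\sim\mathscr P}\,\mathbb E_{\boldsymbol u\sim\otimes_i\mathbb P_i^\theta}\,e^{\gamma A(\boldsymbol u)},\qquad 
\Pi^2=\frac1\lambda\ln\mathbb E_{\theta\sim\mathscr P}\,e^{\lambda B(\theta)},
$$

$$
\mathcal K(\mathscr Q)=\Big(\frac1\lambda+\frac1\gamma\Big)D_{\rm KL}(\mathscr Q\|\mathscr P)+\frac1\gamma\sum_{i=1}^n\mathbb E_{\theta\sim\mathscr Q}D_{\rm KL}(\mathbb Q_i^\theta\|\mathbb P_i^\theta).
$$

**Theorem 2.1.** *Let $\gamma,\lambda>0$. For every realization of the tasks and every $\mathscr Q$,*

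$$
\mathcal L(\mathscr Q,\mathcal T)\le\hat{\mathcal L}(\mathscr Q,S_1,\dots,S_n)+\mathcal K(\mathscr Q)+\Pi^1+\Pi^2. \tag{1}
$$

*Moreover, for any $t>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $\mathscr Q$ satisfies*

$$
\mathcal L(\mathscr Q,\mathcal T)\le\hat{\mathcal L}(\mathscr Q,S_1,\dots,S_n)+\mathcal K(\mathscr Q)+\frac1t\ln\mathbb E\,e^{t(\Pi^1+\Pi^2)}+\frac1t\ln\frac1\delta. \tag{2}
$$

The case $t=\sqrt n$ of (2) is exactly Theorem 2.4 of JMXY.

**Remark 2.2.** The proof works at one value of $\theta$ at a time, which removes two technical matters from the infinite-dimensional setting. The densities $d\mathbb Q_i^\theta/d\mathbb P_i^\theta$ disappear before $\theta$ is integrated, so no jointly measurable versions have to be chosen. The risks $\mathcal L(\mathbb Q_i^\theta,\mathbb D_i)$ cancel at the same stage, so their $\mathscr Q$-average, the intermediate quantity of the earlier proofs, need not exist.

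### 2.3 Data-dependent priors

To make the bound explicit we use two assumptions. The first is Assumption 2.6 of JMXY, their substitute for differential privacy.

**Assumption 2.3.** The density $\Psi(S,S',u,\theta)=(d\mathbb P_S^\theta/d\mathbb P_{S'}^\theta)(u)$ exists and is measurable. There is a constant $\Psi_E$ such that, for datasets $S,S'$ from independent tasks and every $\theta$,

$$
\mathbb E_{S,S'}\,\mathbb E_{u\sim\mathbb P_{S'}^\theta}\Psi^2\le\Psi_E .
$$

**Assumption 2.4 (conditional sub-Gaussian bounds).** There are constants $s_{\rm I},s_{\rm II}$ and a measurable set $\mathcal U_0$ carrying every base prior such that:

1. For $\mathcal T$-almost every $(\mathbb D,m)$, every $u\in\mathcal U_0$, and $\tilde\gamma=2\gamma/(nm)$,
$$\mathbb E_{z\sim\mathbb D}\,e^{\tilde\gamma[\mathcal L(u,\mathbb D)-\ell(u,z)]}\le e^{\tilde\gamma^2s_{\rm I}^2/2}.$$
2. For $\mathscr P$-almost every $\theta$, and $\tilde\lambda=\lambda/n$,
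$$\mathbb E_\tau\,e^{\tilde\lambda[R(\theta)-\mathcal L(\mathbb Q_S^\theta,\mathbb D)]}\le e^{\tilde\lambda^2s_{\rm II}^2/2}.$$

**Corollary 2.5.** *Let $\gamma,\lambda>0$ and $\delta\in(0,1]$, and let Assumptions 2.3 and 2.4 hold. Put $\bar m=(n^{-1}\sum_i m_i^{-1})^{-1}$, which may be random. With probability at least $1-\delta$, every $\mathscr Q$ satisfies*

$$
\begin{aligned}
\mathcal L(\mathscr Q,\mathcal T)\le{}&\hat{\mathcal L}(\mathscr Q,S_1,\dots,S_n)+\mathcal K(\mathscr Q)+\frac n{2\gamma}\ln\Psi_E\\
&+\frac{\gamma s_{\rm I}^2}{n\bar m}+\frac{\lambda s_{\rm II}^2}{2n}+\Big(\frac1\lambda+\frac1\gamma\Big)\ln\frac1\delta .
\end{aligned} \tag{3}
$$

**Remark 2.6.** Corollary 2.10 of JMXY takes $\gamma,\lambda\ge2\sqrt n$ and has last term $n^{-1/2}\ln(1/\delta)$. In that range $1/\lambda+1/\gamma\le n^{-1/2}$, so (3) implies their inequality. However, their Assumptions 2.8 and 2.9 impose the sub-Gaussian bounds only after averaging over the task, $u$ and $\theta$. Appendix A shows that this is insufficient. Their Theorem 2.4 is unaffected.

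## 3 Priors for Inverse Problems

### 3.1 Assumptions and formulas

Let $\mathcal U$ now be a Hilbert space, and let $\mathcal C_0$ be a trace-class covariance operator with eigenvalues $c_1\ge c_2\ge\dots>0$. Write $\theta=(\theta_1,\theta_2)$ with $\theta_2\in\mathbb R^{N_c}$. Let $\mathcal C_0(\theta_2)$ be obtained by replacing $c_k$ with $e^{\theta_{2k}}$ for $k\le N_c$. The priors of JMXY are

$$
\mathbb P_S^\theta=\mathcal N\big(f(S;\theta_1),\mathcal C_0(\theta_2)\big).
$$

Here $f$ takes values in $\mathcal U^1$, and $\mathcal U^a$ denotes the space with norm $\|\mathcal C_0^{-a/2}\cdot\|$. Each norm $\|\mathcal C_0(\theta_2)^{-1/2}\cdot\|$ is equivalent to that of $\mathcal U^1$.

We use the Cameron–Martin formula (Da Prato and Zabczyk 2014, Theorem 2.23). Let $\mu=\mathcal N(v,\mathcal C)$, let $h$ lie in the range of $\mathcal C^{1/2}$, and put $\sigma=\|\mathcal C^{-1/2}h\|$. Then $\mathcal N(v+h,\mathcal C)$ has $\mu$-density $\rho=e^{\xi-\sigma^2/2}$, where $\xi\sim\mathcal N(0,\sigma^2)$ under $\mu$. Consequently

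$$
\int\rho^2\,d\mu=e^{\sigma^2},\qquad \int(\rho-1)^2\,d\mu=e^{\sigma^2}-1. \tag{4}
$$

In particular, Assumption 2.3 holds with $\Psi_E=e^{4\varrho^2}$ whenever $\|\mathcal C_0(\theta_2)^{-1/2}f(S;\theta_1)\|\le\varrho$ for all $S$ and all admissible $\theta$.

The observations are $y=\mathcal L_x\mathcal G(u^\dagger)+\eta$. Here $\mathcal G$ is the forward map, $\mathcal L_x$ is a measurement operator with values in a Hilbert space $\mathcal H$, and the noise $\eta\sim\mathcal N(0,\Gamma)$ is independent of $x$. Put $g_x(u)=\Gamma^{-1/2}\mathcal L_x\mathcal G(u)$. For a bounded, injective, self-adjoint operator $J$ on $\mathcal H$ and a constant $\beta>0$, define

$$
\Phi(u;x,y)=\tfrac12\|g_x(u)\|^2-\big\langle J\Gamma^{-1/2}y,\,J^{-1}g_x(u)\big\rangle,\qquad 
w_S(u)=\exp\Big(-\frac\beta m\sum_{j=1}^m\Phi(u;z_j)\Big).
$$

**Assumption 3.1.** There are a measurable set $\mathcal U_0$ carrying every prior and a measurable function $M:\mathcal U_0\to[0,\infty)$ such that:

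1. The operator $J\Gamma^{-1/2}:\mathcal Y\to\mathcal H$ is bounded.
2. On $\mathcal X\times\mathcal U_0$, the vector $J^{-1}g_x(u)$ is continuous in $x$, measurable in $u$, and of norm at most $M(u)$.
3. For each $(S,\theta)$ there is $\epsilon>0$ with $\int e^{\epsilon M^2}d\mathbb P_S^\theta<\infty$.
4. Each map $S\mapsto f(S;\theta_1)$ is continuous from $\mathcal Z^m$ to $\mathcal U^1$.

The hypotheses of Theorem 3.3 of JMXY imply these conditions. In their notation, take $J=\mathcal C_1^{s/2}$, $\mathcal Y=\mathcal H^{\alpha-s}$, $\mathcal U_0=\mathcal U^{1-\tilde s}$ and $M(u)=M_1(\|u\|_{\mathcal U^{1-\tilde s}})$. If $\mathcal H$ is finite-dimensional, take $J=I$ and $\mathcal Y=\mathcal H$. The set $\mathcal U_0$ carries the priors because $\mathcal C_0^{\tilde s}$ is trace class. They assume item 4 in the stronger norm of $\mathcal U^{1+\tilde s}$.

**Theorem 3.2.** *Under Assumption 3.1, the constant $Z(S,\theta)=\int w_S\,d\mathbb P_S^\theta$ lies in $(0,\infty)$. For each $\theta$, the posterior defined by $d\mathbb Q_S^\theta/d\mathbb P_S^\theta=w_S/Z(S,\theta)$ is continuous in $S\in\mathcal Z^m$ in the Hellinger metric.*

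### 3.2 Nonlinear problems

For nonlinear forward maps, JMXY restrict the priors and the true parameters to a ball on which $g_x$ is uniformly bounded. The conditional hypotheses of Subsection 2.3 hold in that setting.

**Lemma 3.3.** *Let $\ell=\Phi$, and let the base measures be arbitrary. Suppose that $\|g_x(u)\|\le b$ for all $x$ and all $u$ in a measurable set carrying the base priors, the base posteriors and the true parameters. Then Assumption 2.4 holds for all $\gamma,\lambda>0$, with $s_{\rm I}^2=b^4+b^2$ and $s_{\rm II}^2=b^4$.*

## 4 The Learning Objective

Return to the Gaussian priors of Subsection 3.1, and set

$$
H(\theta)=\frac\lambda{\lambda+n\beta}\sum_{i=1}^n\ln Z(S_i,\theta).
$$

JMXY select the hyper-posterior by minimizing

$$
D_{\rm KL}(\mathscr Q\|\mathscr P)-\mathbb E_{\theta\sim\mathscr Q}H(\theta). \tag{5}
$$

The next statement contains their Theorem 4.1.

**Theorem 4.1.** *Let Assumption 3.1 hold, let $f$ be bounded in $\mathcal U^1$, and let $\theta_2\in[\theta_{\min},\theta_{\max}]^{N_c}$ hold $\mathscr P$-almost surely. Then $Z_p=\int e^H d\mathscr P$ lies in $(0,\infty)$, and the measure with $\mathscr P$-density $e^H/Z_p$ minimizes (5). The same holds when $\Phi$ is replaced by a bounded measurable loss.*

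## 5 Concluding Remarks

The general bound of JMXY needs only $\ln x\le x-1$ and Markov's inequality. Independence, the privacy-type condition and the PDE first enter when the moment terms are estimated. That estimate requires more than averaged sub-Gaussian bounds. Lemma 3.3 supplies conditional bounds when the forward map is bounded on the support of the priors. It does not cover linear problems with untruncated Gaussian priors (Lemma 3.6 of JMXY), where the conditional variance grows with $u$. We make no claim about explicit constants in that case.

## Appendix A. An Additional Result

We show that the inequality in Corollary 2.10 of JMXY can fail under their averaged hypotheses. We treat $\gamma$ and $\lambda$ as prescribed, as their applications do, and take the values $\gamma=nm$ and $\lambda=n$ from their Section 5.

Let $\mathcal X=\mathcal Y=\mathcal U=\Theta=\mathbb R$, let $\mathscr P=\mathcal N(0,1)$, and fix $m$. Each task has $\mathbb D=\delta_{(0,\varepsilon)}$, where $\varepsilon$ is a uniform random sign. Take

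$$
\ell(u,(x,y))=-uy,\qquad \mathbb P_S^\theta=\mathbb Q_S^\theta=\delta_\theta .
$$

This posterior is the one given by Bayes' formula. We have $\Psi=1$, $R=0$, and $\mathcal L(u,\mathbb D)-\ell(u,z)=0$ almost surely. Also $R(\theta)-\mathcal L(\mathbb Q_S^\theta,\mathbb D)=\theta\varepsilon$, which is standard normal when $\theta\sim\mathscr P$. Their Assumptions 2.6, 2.8 and 2.9 therefore hold for all exponents, with $\Psi_E=1$, $s_{\rm I}=0$ and $s_{\rm II}=1$.

Let $\bar\varepsilon$ be the mean of the $n$ signs, and put $\kappa=(1/\lambda+1/\gamma)^{-1}\ge n/2$. For $\mathscr Q=\mathcal N(\kappa\bar\varepsilon,1)$,

$$
\mathcal L(\mathscr Q,\mathcal T)-\hat{\mathcal L}(\mathscr Q,S_1,\dots,S_n)-\mathcal K(\mathscr Q)=\kappa\bar\varepsilon^2-\frac{\kappa\bar\varepsilon^2}2\ge\frac{n\bar\varepsilon^2}4 .
$$

Their corollary bounds the left side by $\frac12+n^{-1/2}\ln(1/\delta)$ with probability at least $1-\delta$. By the central limit theorem, the probability that $n\bar\varepsilon^2/4$ exceeds this number tends to $\Pr(\chi_1^2>2)>0.15$. The bound thus fails for $\delta=0.1$ and all large $n$.

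## Appendix B. Proof Details

### B.1 Proof of Theorem 2.1 (The General Bound)

Fix the tasks and $\mathscr Q$. Since $\Pi^1,\Pi^2>-\infty$, we may assume in (1) that $\Pi^1$, $\Pi^2$ and $\mathcal K(\mathscr Q)$ are finite. Put $r=d\mathscr Q/d\mathscr P$. For $\mathscr Q$-almost every $\theta$, we have $r(\theta)>0$ and all $n$ base divergences are finite.

Fix such a $\theta$, draw $u_i\sim\mathbb Q_i^\theta$ independently, and put $q=\prod_i(d\mathbb Q_i^\theta/d\mathbb P_i^\theta)(u_i)$. From $\ln x\le x-1$,

$$
\frac{\ln X}\gamma+\frac{\ln Y}\lambda\le\frac{X-1}\gamma+\frac{Y-1}\lambda,
\qquad\text{where}\quad X=\frac{e^{\gamma(A-\Pi^1)}}{rq},\quad Y=\frac{e^{\lambda(B-\Pi^2)}}{r}.
$$

Average over $\boldsymbol u$. On the left, $A+B$ has mean $R-\hat R$, and $\ln q$ has mean $\sum_iD_{\rm KL}(\mathbb Q_i^\theta\|\mathbb P_i^\theta)$. On the right, $q$ cancels against the law of $\boldsymbol u$. Hence

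$$
R-\hat R-\Pi^1-\Pi^2-\Big[\Big(\frac1\lambda+\frac1\gamma\Big)\ln r+\frac1\gamma\sum_iD_{\rm KL}(\mathbb Q_i^\theta\|\mathbb P_i^\theta)\Big]
\le\frac1\gamma\Big(\frac{p_1}r-1\Big)+\frac1\lambda\Big(\frac{p_2}r-1\Big),
$$

where $p_1(\theta)=\mathbb E_{\boldsymbol u\sim\otimes_i\mathbb P_i^\theta}\,e^{\gamma(A-\Pi^1)}$ and $p_2(\theta)=e^{\lambda(B-\Pi^2)}$.

Now leave $R$ alone on the left and integrate against $\mathscr Q$. The bracket is integrable with mean $\mathcal K(\mathscr Q)$. The two terms containing $p_k$ are integrable with nonpositive mean, because $0\le\int(p_k/r)\,d\mathscr Q\le\int p_k\,d\mathscr P=1$ by the definition of $\Pi^k$. This proves (1).

By Markov's inequality, $e^{t(\Pi^1+\Pi^2)}\le\delta^{-1}\mathbb E\,e^{t(\Pi^1+\Pi^2)}$ with probability at least $1-\delta$. This event does not involve $\mathscr Q$, and on it (1) gives (2). ∎

### B.2 Proof of Corollary 2.5 (The Explicit Bound)

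For one task, put

$$
F=\frac\gamma n\big[\mathcal L(u,\mathbb D)-\hat{\mathcal L}(u,S)\big]-\frac{\gamma^2s_{\rm I}^2}{n^2m}.
$$

For fixed $(\mathbb D,m)$ and $u\in\mathcal U_0$, Assumption 2.4(1) and the independence of the $z_j$ give $\mathbb E_{S\sim\mathbb D^m}e^{2F}\le1$. Following JMXY, introduce an independent dataset $S'$ and apply the Cauchy–Schwarz inequality:

$$
\mathbb E_\tau\mathbb E_{u\sim\mathbb P_S^\theta}\,e^F
=\mathbb E_{S'}\mathbb E_{u\sim\mathbb P_{S'}^\theta}\mathbb E_\tau\big[\Psi e^F\big]\le\Psi_E^{1/2}. \tag{6}
$$

Define

$$
V=\Pi^1-\frac{\gamma s_{\rm I}^2}{n\bar m}-\frac n{2\gamma}\ln\Psi_E,\qquad W=\Pi^2-\frac{\lambda s_{\rm II}^2}{2n}.
$$

By Tonelli's theorem and the independence of the tasks,

$$
\mathbb E\,e^{\gamma V}=\Psi_E^{-n/2}\,\mathbb E_{\theta\sim\mathscr P}\Big[\big(\mathbb E_\tau\mathbb E_{u\sim\mathbb P_S^\theta}e^F\big)^n\Big],
$$

which is at most $1$ by (6). The same factorization and Assumption 2.4(2) give $\mathbb E\,e^{\lambda W}\le1$. With $\kappa=(1/\lambda+1/\gamma)^{-1}$, convexity of the exponential yields

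$$
\mathbb E\,e^{\kappa(V+W)}\le\frac\kappa\gamma\,\mathbb E\,e^{\gamma V}+\frac\kappa\lambda\,\mathbb E\,e^{\lambda W}\le1 .
$$

By Markov's inequality, $V+W\le\kappa^{-1}\ln(1/\delta)$ with probability at least $1-\delta$. Substituting this in (1) gives (3). ∎

### B.3 Proof of Theorem 3.2 (Well-Posedness)

Fix $\theta$, let $S^{(k)}\to S$, and put $\mu=\mathbb P_S^\theta$. By items 1 and 2 of Assumption 3.1, $w_{S^{(k)}}\to w_S$ pointwise on $\mathcal U_0$, and all these functions are positive and at most $e^{cM}$ for one constant $c$. Since $2cM\le\epsilon M^2+c^2/\epsilon$, item 3 gives $e^{cM}\in L^2(\mu)$. Thus $0<Z(S,\theta)<\infty$, and $w_{S^{(k)}}\to w_S$ in $L^2(\mu)$ by dominated convergence. This use of dominated convergence follows Latz (2020).

By item 4 and (4), the densities $\rho_k=d\mathbb P_{S^{(k)}}^\theta/d\mu$ tend to $1$ in $L^2(\mu)$. Hence $w_{S^{(k)}}\rho_k\to w_S$ in $L^1(\mu)$, and in particular $Z(S^{(k)},\theta)\to Z(S,\theta)$. The $\mu$-densities of the posteriors therefore converge in $L^1(\mu)$. Hellinger convergence follows from $(\sqrt a-\sqrt{a'})^2\le|a-a'|$. ∎

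### B.4 Proof of Lemma 3.3 (Sub-Gaussian Parameters)

Hoeffding's lemma (Hoeffding 1963) states that a centered variable $\zeta$ with values in an interval of length $d$ satisfies $\mathbb E e^{t\zeta}\le e^{t^2d^2/8}$ for all real $t$.

Substituting the observation model gives $\Phi=v(x)-\xi$, where

$$
v(x)=\tfrac12\|g_x(u)\|^2-\langle g_x(u^\dagger),g_x(u)\rangle\in\big[-\tfrac12b^2,\tfrac32b^2\big].
$$

Given $x$, the noise term $\xi$ is centered Gaussian with variance $\|g_x(u)\|^2\le b^2$. Integrating $\xi$ first and then applying Hoeffding's lemma to $v$ gives $s_{\rm I}^2=b^2+b^4$. For fixed $\theta$, the variable $\mathcal L(\mathbb Q_S^\theta,\mathbb D)$ lies in the same interval and has mean $R(\theta)$. Hoeffding's lemma gives $s_{\rm II}^2=b^4$. ∎

### B.5 Proof of Theorem 4.1 (The Optimal Hyper-Posterior)

Fix $S$ and put $\mu=\mathbb P_S^{\theta^*}$, where $\theta_1^*=0$ and every entry of $\theta_2^*$ is $\theta_{\max}$. For $\mathscr P$-almost every $\theta$, we obtain $\mathbb P_S^\theta$ from $\mu$ by shifting the mean and then lowering $N_c$ variances. The shift has Cameron–Martin norm at most some $\sigma_*$ independent of $\theta$, since $f$ is bounded in $\mathcal U^1$. Lowering the variances multiplies the measure by a density at most $c_*=e^{N_c(\theta_{\max}-\theta_{\min})/2}$. By (4) and the Cauchy–Schwarz inequality,

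$$
0<Z(S,\theta)\le c_*\,e^{\sigma_*^2/2}\,\|w_S\|_{L^2(\mu)} .
$$

The last norm is finite by B.3, and trivially so for a bounded loss. Thus $H$ is real and bounded above $\mathscr P$-almost surely, and $0<Z_p<\infty$.

Let $D_{\rm KL}(\mathscr Q\|\mathscr P)<\infty$ and $r=d\mathscr Q/d\mathscr P$. Integrating

$$
H-\ln r-\ln Z_p\le\frac{e^H}{Z_p\,r}-1
$$

against $\mathscr Q$ shows that (5) is at least $-\ln Z_p$. The bounded density $r=e^H/Z_p$ has finite divergence and attains this value. ∎
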